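# Letter Occurrence Arithmetic for Context-Sensitive L-systems: Rank, Uniqueness, and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic context-sensitive L-system rewrites each letter according to a window of neighbouring letters. McQuillan, Bernard, and Prusinkiewicz showed that such a system can be inferred from its first strings in polynomial time if a matrix of window counts is invertible. We ask when this happens, and what the counts determine otherwise. With context on both sides, the matrix is singular as soon as some string before the last has two letters. Its rank is at most the cycle rank of a graph of windows, and we call the shortfall $d$ the *defect*. For strings of total length $S$ and maximum length $q$, a compatible system can be found, or shown not to exist, in time $(2q+1)^dS^{\mathsf O(1)}$, for any alphabet and context sizes. On strings that contain only observed windows, the compatible systems define at most $(q+1)^{2d}$ rewriting maps, and this bound is attained. At defect zero the map is therefore unique, although the productions need not be. In that case a smallest system can be found in polynomial time, and a randomized algorithm finds a compatible system in the time needed to scan the windows, plus matrix and graph computations. Over unbounded alphabets, the exponent $d$ cannot be reduced to $o(d/\log d)$ unless the Exponential Time Hypothesis fails.

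## 1 Introduction

Lindenmayer systems (L-systems) describe development by rewriting all letters of a string at once, and they are a standard tool for modelling plants [1]. In a context-sensitive system, the fate of a letter also depends on its neighbours, so that signals can travel through the modelled organism. The *inductive inference* problem is to recover a system from the first few strings that it generates.

For deterministic context-free systems, Doucet [2] used a linear system of letter counts, which determines the successor lengths when its matrix is invertible. Such equations also guide heuristic searches [3]. In general the problem is NP-complete [4], and it has been reduced to independent set and satisfiability problems [5]. For context-sensitive systems, McQuillan, Bernard, and Prusinkiewicz [6] gave two polynomial-time cases. In the first, the alphabet and context sizes are fixed (see [7] for a recent account). In the second, no parameter is fixed, but a matrix $T$ that counts the occurrences of each window in each word must be invertible. Learning the outputs of a transducer with a known underlying automaton [8] is a related problem, where the guarantee is for data containing a characteristic sample.

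In this paper, we ask when $T$ is invertible and what it determines when it is not. As in [6], contexts are two-sided. Then $T$ is invertible only in trivial cases (Proposition 1), because a piece of one successor can be handed to the neighbouring successor without changing any total length. The second case of [6] thus covers no sequence that has a word of length two or more before its last word. The attainable condition is that the rank of $T$ equals the cycle rank of a graph of windows. With $d$ the difference between these numbers, we prove the following.

- At most $(q+1)^{2d}$ compatible systems behave differently on words made of observed windows, and this is sharp (Proposition 4).
- Inference takes time $(2q+1)^dS^{\mathsf O(1)}$ (Proposition 6). The counts always leave the boundaries between successors undetermined, but the valid choices form a distributive lattice that can be searched greedily.
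- For $d=0$, a randomized algorithm achieves the running time that [6] states for an invertible matrix, given at most as many words as are used there (Proposition 7).
- Under the Exponential Time Hypothesis (ETH), and over unbounded alphabets, the exponent $d$ is optimal up to a logarithmic factor (Proposition 8).

Several ingredients come from elsewhere. The flow relations among subword counts are well known [9,10], as is the shifting of output across the states of a transducer [11]. We encode words by polynomials as Saarela [12] does for word equations. The resulting coefficients are specializations of Fox derivatives [13], and their random evaluation is fingerprinting in the sense of Karp and Rabin [14]. Proposition 3 parallels the fact that a homomorphism between free groups is determined by its values on elements that span the rational abelianization. Algorithm 1 is the usual propagation for constraints closed under minimum [15], and the lower bound is in the spirit of those for string morphism problems [16].

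## 2 Preliminaries

Let $V$ be an alphabet of $m$ letters, let $\varepsilon$ be the empty word, and let $w[i,j]$ be the subword of $w$ from position $i$ to position $j$. Throughout, the context sizes $k$ and $l$ are at least 1. The *window* of position $i$ of $w$ is the triple $u<a>v$, where $a=w[i]$, $u$ is the longest suffix of $w[1,i-1]$ of length at most $k$, and $v$ is the longest prefix of $w[i+1,|w|]$ of length at most $l$. A deterministic $(k,l)$-system replaces every letter by a *successor* word that depends only on its window.

> **Inductive inference problem**: Given $k$, $l$, and words $\varrho=(w_1,\dots,w_n)$ with $n>1$, find a deterministic $(k,l)$-system that rewrites $w_p$ to $w_{p+1}$ for all $p<n$, or report that there is none.

Such a system is *compatible* with $\varrho$. Let $S=|w_1|+\dots+|w_n|$ and $q=\max_p|w_p|$. We may assume that $k,l\le q$. Since $\varepsilon$ derives only itself, we may also assume that $w_1,\dots,w_{n-1}$ are nonempty.

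Let $\Delta$ be the set of windows of $w_1,\dots,w_{n-1}$, and let $r=|\Delta|$. Only these windows affect compatibility, so by a *system* $G$ we mean a choice of a successor $x_e$ for each $e\in\Delta$. This is a $\Delta_{k,l}(\varrho)$-subset system in [6], and it can be completed with identity productions. Its *length vector* is $(|x_e|)_{e\in\Delta}$. At most one compatible system has a given length vector [6, Proposition 3].

A nonempty word $w$ is *admissible* if its windows $e_1,\dots,e_{|w|}$ all lie in $\Delta$. We then write $G(w)=x_{e_1}\cdots x_{e_{|w|}}$. Two systems are *equivalent* if they agree on every admissible word. The *windowed Parikh vector* $\psi(w)\in\mathbb Q^\Delta$ counts the occurrences of each window in $w$. Let $T$ be the matrix with rows $\psi(w_1),\dots,\psi(w_{n-1})$. The matrices $T_{i,r}(\varrho)$ of [6] consist of $r$ consecutive rows of $T$.

A *cut* of a word is a factorization $xy$ of it. Its *type* is a special symbol $o$ if $x$ or $y$ is empty. Otherwise its type is the pair formed by the last $\min(k,|x|)$ letters of $x$ and the first $\min(l,|y|)$ letters of $y$. A window determines the types of the cuts on both sides of its central letter. The *window graph* $\Gamma$ has as vertices the types that occur in $w_1,\dots,w_{n-1}$. Each $e\in\Delta$ is an edge from the type on its left to the type on its right. The windows of an admissible word form a closed walk from $o$, so $\Gamma$ is connected. Let $s$ be the number of vertices other than $o$. The *cycle rank* of $\Gamma$ is $c=r-s$.

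If $w_p=xy$ and $w_{p'}=x'y'$, with $p,p'<n$, are cuts of the same type other than $o$, then $xy'$ is a *splice*. Its windows are those of $x$ within $w_p$, followed by those of $y'$ within $w_{p'}$. Hence splices are admissible.

A *potential* is a rational function $\varphi$ on the vertices with $\varphi(o)=0$. For an edge $e$ from $\mu$ to $\nu$, put $\partial\varphi(e)=\varphi(\nu)-\varphi(\mu)$. Since $\Gamma$ is connected, the vectors $\partial\varphi$ form a space of dimension $s$. Its orthogonal complement $\mathcal C\subseteq\mathbb Q^\Delta$ has dimension $c$.

## 3 What Window Counts Determine

### 3.1 The Rank of the Matrix

**Proposition 1.** *For every admissible word $w$, $\psi(w)\in\mathcal C$. Hence $\operatorname{rank}T\le c$. If one of $w_1,\dots,w_{n-1}$ has length at least two, then no matrix $T_{i,r}(\varrho)$ is invertible.*

*Proof.* The product $\psi(w)\cdot\partial\varphi$ is the sum of $\partial\varphi$ along a closed walk, which is zero. A word of length at least two has a cut of type other than $o$, so $s\ge1$ and $c<r$. □

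We define the *defect* of $\varrho$ as
$$d=c-\operatorname{rank}T.$$

For instance, [6] gives two context-free systems that generate $AB$, $CAB$, $CCAB$, $CCCAB$, $CCCCAB$. One has $A\to C$, $B\to AB$, the other has $A\to CA$, $B\to B$, and both have $C\to C$. For $k=l=1$ we get $r=7$, $s=3$, and $c=4$. Each of the first four words has a window absent from the earlier ones, so $d=0$. The two length vectors differ by $\partial\varphi$, where $\varphi$ is 1 on the type $(A,B)$ and 0 elsewhere.

Defect zero is possible for all context sizes, even when every window occurs and all words are short.

**Proposition 2.** *Let $m\ge2$ and $K=k+l+1$. The largest possible rank of $T$ is $N=m+m^2+\dots+m^K$. It is attained, with defect zero, by the first $N+1$ words generated by some deterministic $(k,l)$-system. These words have length at most $K$ and contain all windows over $V$.*

*Proof.* Put $A_j=1+m+\dots+m^j$. If all windows occur, then $r=mA_kA_l$ and $s=(A_k-1)(A_l-1)$. Since $mA_k=A_k-1+m^{k+1}$, this gives $c=A_k-1+m^{k+1}A_l=N$. Appending words to $\varrho$ cannot lower the rank, so $N$ is always an upper bound.

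The $N$ nonempty words of length at most $K$ contain all windows. Each such word $w$ has a window $u<a>v$ with $uav=w$, and this window occurs in no other word of length at most $|w|$. Their vectors are therefore independent. It remains to generate these words consecutively.

Let $V=\{0,\dots,m-1\}$. Read a word $y$ of length $K-1$ as a number with its least significant digit first, and let $y^+$ represent $y+1$ modulo $m^{K-1}$. List the nonempty words of length at most $K-2$ in any order, followed by $0^K$. Take the first listed word as the axiom, and use these productions.

- For each listed word $w\neq0^K$, choose one factorization $w=uav$ with $|u|<k$ and $|v|<l$. The window $u<a>v$ produces the next listed word.
- A window with $|u|=k-1$ and $|v|=l$ produces $(uav)^+$.
- For a window with $|u|=k$ and $|v|=l$, write $uav=yb$ with $b\in V$. It produces $b$ if $y\ne(m-1)^{K-1}$. Otherwise it produces $b+1$ if $b<m-1$, and $\varepsilon$ if $b=m-1$.

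All other windows produce $\varepsilon$. Words of length at most $K-2$ use only the first rule. Words of length $K-1$ use only the second, at position $k$. Words of length $K$ use the second at position $k$ and the third at position $k+1$. The system thus runs through the list, counts through the words of length $K$, passes from $(m-1)^K$ to $0^{K-1}$, and counts through the words of length $K-1$. □

Splices supply the part of $\mathcal C$ that the rows of $T$ miss.

**Lemma 1.** *There are $d$ splices whose vectors, together with the rows of $T$, span $\mathcal C$. They can be found in time polynomial in $S$.*

*Proof.* Let $g\in\mathbb Q^\Delta$ be orthogonal to the rows of $T$ and to the vectors of all splices. For a cut $\gamma$ of $w_p$, $p<n$, let $g(\gamma)$ be the sum of $g$ over the windows to its left. Then $g(\gamma)=0$ for cuts of type $o$. For the splice $w$ made from cuts $\gamma$ and $\gamma'$, we have $0=g\cdot\psi(w)=g(\gamma)-g(\gamma')$. So $g(\gamma)$ depends only on the type of $\gamma$ and defines a potential $\varphi$ with $g=\partial\varphi$. Hence the rows and splices span $\mathcal C$. There are at most $S^2$ splices, and Gaussian elimination selects $d$ of them. □

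### 3.2 The Number of Compatible Systems

Fix a spanning tree of $\Gamma$, ignoring directions, and call the other $c$ edges *chords*. Every vector in $\mathbb Q^\Delta$ can be written uniquely as $f+\partial\varphi$ with $f$ zero on the tree, and both parts are integral if the vector is. In particular, an element of $\mathcal C$ that vanishes on the chords is orthogonal to every vector, and so is zero. A basis of $\mathcal C$, restricted to the chords, is therefore an invertible $c\times c$ matrix.

If $G$ has length vector $f+\partial\varphi$ in this form, we call $f$ its *reduced length vector* and $\varphi$ its *potential*. Then $|G(w)|=\psi(w)\cdot f$ for admissible $w$.

We next refine the counts so that they record positions. Identify $V$ with $\{1,\dots,m\}$ and put $P(x)=\sum_i x[i]z^i$. The map $P$ is injective, and $P(xy)=P(x)+z^{|x|}P(y)$. For an admissible word $w$ with windows $e_1,e_2,\dots$, put $b_i=f(e_1)+\dots+f(e_i)$. Let $\psi^f(w)$ be the vector whose component $e$ is $\sum_{j:\,e_j=e}z^{b_{j-1}}$. Setting $z=1$ gives back $\psi(w)$.

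**Lemma 2.** *Let $G$ have reduced length vector $f$. There are Laurent polynomials $\xi(e)$ and $\eta(\nu)$ with integer coefficients, with $\xi$ zero on the tree and $\eta(o)=0$, such that for every admissible $w$ and $0\le i\le|w|$,*
$$P(x_{e_1}\cdots x_{e_i})=\sum_{j\le i}z^{b_{j-1}}\xi(e_j)+z^{b_i}\eta(\nu_i),\tag{1}$$
*where $\nu_i$ is the type of the cut after position $i$. In particular, $P(G(w))=\psi^f(w)\cdot\xi$.*

*Proof.* Let $\varphi$ be the potential of $G$. For an edge $e$ from $\mu$ to $\nu$, define $\xi(e)$ by
$$z^{\varphi(\mu)}P(x_e)=\xi(e)+z^{f(e)}\eta(\nu)-\eta(\mu).$$
Working outwards from $o$, choose $\eta$ so that $\xi$ vanishes on the tree. Multiply the equation for $e_j$ by $z^{b_{j-1}}$ and sum over $j\le i$. Since $|x_{e_1}\cdots x_{e_{j-1}}|=b_{j-1}+\varphi(\nu_{j-1})$, the left side becomes that of (1). On the right, the terms in $\eta$ telescope. □

**Proposition 3.** *Let $W$ be a set of admissible words. Agreement on $W$ implies equivalence for all pairs of systems if and only if $\psi(W)$ spans $\mathcal C$.*

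*Proof.* Suppose that $\psi(W)$ spans $\mathcal C$. Choose $c$ words of $W$ that give a basis, and let $B$ be the invertible matrix of their vectors restricted to the chords. The lengths of their images form the vector $Bf$, so two systems that agree on $W$ have the same $f$.

Let $B^f$ be the corresponding matrix of the vectors $\psi^f$. Its determinant is nonzero, since its value at $z=1$ is $\det B$. By Lemma 2, the polynomials of the $c$ images form the vector $B^f\xi$. So the two systems have the same $\xi$, and by Lemma 2 again they agree on every admissible word.

Conversely, suppose that $\psi(W)$ does not span $\mathcal C$. By Lemma 1, some admissible $w$ has $\psi(w)$ outside its span. Take an integer vector $g$ orthogonal to $\psi(W)$ but not to $\psi(w)$, and a letter $a$. The systems with successors $a^{\max(g(e),0)}$ and $a^{\max(-g(e),0)}$ agree on $W$ but not on $w$. □

**Proposition 4.** *The systems compatible with $\varrho$ fall into at most $(q+1)^{2d}$ equivalence classes. For all $d\ge1$ and $q\ge4$, this bound is attained with $k=l=1$ over a suitable alphabet.*

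*Proof.* By Lemma 1 and Proposition 3, the class of a compatible system is determined by the images of $d$ splices. The image of a splice of $w_p$ and $w_{p'}$ is a prefix of $w_{p+1}$ followed by a suffix of $w_{p'+1}$. This leaves at most $(q+1)^2$ possibilities for each image.

For sharpness, let $\varrho$ list the words
$$A_jB_jC_jD_j,\quad y_j,\quad B_jC_j,\quad y'_j\qquad(j=1,\dots,d),$$
where $y_j$ and $y_j'$ each consist of $q$ distinct letters used nowhere else. Each $y_j$ or $y'_j$, other than the last word, adds one to both $c$ and the rank. The words $A_jB_jC_jD_j$ and $B_jC_j$ have six windows and three types other than $o$, so they add three to $c$ and two to the rank. The defect is therefore $d$.

Divide $y_j$ arbitrarily between the two middle windows of $A_jB_jC_jD_j$, and divide $y'_j$ arbitrarily between the two windows of $B_jC_j$. Let the first window of each $y_j$ and $y'_j$, other than the last word, produce the next word, and erase all other windows. These $(q+1)^{2d}$ systems are compatible. The splice $A_jB_jC_j$ is rewritten to the chosen prefix of $y_j$ followed by the chosen suffix of $y'_j$, so no two of them are equivalent. □

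**Corollary 1.** *If $d=0$, then all compatible systems are equivalent. They generate the same words up to and including the first word, if any, that has a window outside $\Delta$.*

## 4 Inferring L-Systems

The inference algorithm of [6] tries all length vectors. We first give an intermediate algorithm that needs only the reduced length vector, and then use it for the full problem.

### 4.1 Arbitrary Defect

Fix an integer vector $f$, zero on the tree, such that $\psi(w_p)\cdot f=|w_{p+1}|$ for all $p<n$. An integer potential $\varphi$ is *feasible* if some compatible system has length vector $f+\partial\varphi$.

From now on, cuts are cuts of $w_1,\dots,w_{n-1}$. For a cut $\gamma$ of $w_p$, let $b(\gamma)$ be the sum of $f$ over the windows to its left. For integers $t\le t'$, write
$$\gamma(t,t']=w_{p+1}[\,b(\gamma)+t+1,\ b(\gamma)+t'\,].$$
This subword *exists* if $b(\gamma)+t\ge0$ and $b(\gamma)+t'\le|w_{p+1}|$. An integer $t$ is *good for* $e$ if the letters $\gamma(t-1,t]$ exist and coincide for all cuts $\gamma$ immediately followed by the window $e$.

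The length vector $f+\partial\varphi$ sends a cut $\gamma$ of type $\nu$ to position $b(\gamma)+\varphi(\nu)$ of the next word. In particular, the first and last cuts of $w_p$ go to $0$ and $|w_{p+1}|$. So $\varphi$ is feasible if and only if every edge $e$, from $\mu$ to $\nu$, satisfies two conditions:

- **(a)** $\varphi(\mu)\le f(e)+\varphi(\nu)$;
- **(b)** every $t$ with $\varphi(\mu)<t\le f(e)+\varphi(\nu)$ is good for $e$.

Condition (a) says that the positions occur in order. Condition (b) says that all occurrences of $e$ receive the same successor.

**Proposition 5.** *The feasible potentials are closed under pointwise minimum and maximum. If there are any, they form a finite distributive lattice. Its least and greatest elements can be computed, or infeasibility reported, in $\mathsf O(qS)$ time.*

*Proof.* Fix an edge, and let $(\alpha,\beta]$ and $(\alpha',\beta']$ be the intervals in (b) for two feasible potentials. Taking minima or maxima preserves (a). If $\alpha\le\alpha'$, then the interval $(\alpha,\min(\beta,\beta')]$ of the minimum lies in $(\alpha,\beta]$. The interval $(\alpha',\max(\beta,\beta')]$ of the maximum lies in whichever of the two intervals has the larger right end. So (b) is preserved as well.

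For each $\nu\ne o$, pick a cut $\gamma$ of type $\nu$, and put $L(\nu)=-b(\gamma)$ and $U(\nu)=q-b(\gamma)$. Put $L(o)=U(o)=0$. Every feasible potential lies between $L$ and $U$.

**Algorithm 1** Finds the least feasible potential.

```
Input: ϱ and f.
Output: the least feasible potential, or ∅ if there is none.
1: φ ← L
2: while some edge e, from μ to ν, violates (a) or (b) do
3:     if e violates (a) then φ(ν) ← φ(ν) + 1
4:     else φ(μ) ← φ(μ) + 1
5:     if the increased value exceeds its bound U then return ∅
6: end while
7: return φ
```

We show that $\varphi\le\varphi'$ holds throughout, for every feasible $\varphi'$. If (a) fails, then
$$\varphi'(\nu)\ge\varphi'(\mu)-f(e)\ge\varphi(\mu)-f(e)>\varphi(\nu).$$
If (b) fails at $t$, then $t\le f(e)+\varphi'(\nu)$. Since $\varphi'$ satisfies (b), it follows that $\varphi'(\mu)\ge t>\varphi(\mu)$. Both increments therefore preserve the invariant, and both possible outputs are correct. The greatest element is found symmetrically: start at $U$, decrease $\varphi(\mu)$ when (a) fails, and otherwise decrease $\varphi(\nu)$.

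The good integers for $e$ lie in a range of at most $q$ values, determined by any one occurrence of $e$. Tabulating them for all edges, with prefix counts, takes $\mathsf O(qS)$ time. An edge can then be checked in constant time, and it needs rechecking only when one of its ends changes. Each vertex changes $\mathsf O(q)$ times, so the loop takes $\mathsf O(qr)$ time, and $r\le S$. □

**Proposition 6.** *For any alphabet and any $k,l\ge1$, a compatible system can be found, or reported not to exist, in time $(2q+1)^dS^{\mathsf O(1)}$.*

*Proof.* Compute $d$ splices as in Lemma 1. A compatible system rewrites each of them to a word of length between $0$ and $2q$. Try all $(2q+1)^d$ choices of these lengths. Together with $|w_2|,\dots,|w_n|$, each choice gives a linear system with at most one solution $f$ that is zero on the tree. Whenever there is an integral solution, run Algorithm 1. If it returns a potential, read off the successors. The reduced length vector of every compatible system is among those tried. □

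The least and greatest potentials push output as far as possible in one direction, which may give an unnatural model. At defect zero one can optimize instead.

**Corollary 2.** *If $d=0$, a compatible system minimizing $\sum_{e\in\Delta}|x_e|$ can be found in polynomial time, if one exists. The same holds among systems with no erasing productions.*

*Proof.* All compatible systems have the same $f$. Let $\varphi^-$ and $\varphi^+$ be the least and greatest feasible potentials, and let $G^-$ and $G^+$ be their systems. For a cut $\gamma$ of type $\nu$, put $D(\gamma)=\gamma(\varphi^-(\nu),\varphi^+(\nu)]$. For suitable words $y$ and $y'$, the splice made from $\gamma$ and $\gamma'$ is rewritten by $G^+$ to $yD(\gamma)y'$ and by $G^-$ to $yD(\gamma')y'$. By Corollary 1, $D(\gamma)$ is thus a word $D_\nu$ that depends only on $\nu$, with $D_o=\varepsilon$.

Let $e$ go from $\mu$ to $\nu$. At every cut $\gamma$ followed by $e$, the word $\gamma(\varphi^-(\mu),f(e)+\varphi^+(\nu)]$ is the successor of $e$ in $G^-$ followed by $D_\nu$. Hence (b) holds for every $\varphi$ between $\varphi^-$ and $\varphi^+$. The feasible potentials are therefore exactly the integer solutions of
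$$\varphi^-\le\varphi\le\varphi^+,\qquad f+\partial\varphi\ge0.$$
The constraint matrix is totally unimodular and the objective is affine in $\varphi$, so linear programming finds an integral optimum in polynomial time [17]. To exclude erasing productions, require $f+\partial\varphi\ge1$. □

### 4.2 A Speedup for Defect Zero

Even for $d=0$, Algorithm 1 can take quadratic time. We now use the polynomials of Lemma 2 to avoid comparing all occurrences of a window.

Sort the pairs $(w_p,w_{p+1})$ by non-increasing $|w_{p+1}|$. Order the cuts first by pair and then from left to right. For a vertex $\mu\ne o$, let $\gamma_\mu$ be the last cut of type $\mu$. For an edge $e$, let $\gamma_e$ be the last cut immediately followed by $e$.

Suppose that a compatible system exists, with reduced length vector $f$ and potential $\varphi$. For each edge $e$ leaving a vertex $\mu\ne o$, let $\lambda(e)$ be the largest $t\ge\varphi(\mu)$ such that $\gamma_e(\varphi(\mu),t]$ and $\gamma_\mu(\varphi(\mu),t]$ exist and are equal. The next lemma shows that these numbers suffice for inference.

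**Lemma 3.** *Consider the integer functions $\chi$ on the vertices that satisfy $\chi(o)\le0$, condition* (a) *for all edges, and $\chi(\mu)\le\lambda(e)$ for each edge $e$ leaving a vertex $\mu\ne o$. There is a greatest such function, and it is a feasible potential.*

*Proof.* These functions include $\varphi$, are bounded above, and are closed under maximum. So there is a greatest one, $\chi$, with $\chi\ge\varphi$ and $\chi(o)=0$. By (a), the positions that $\chi$ assigns to the cuts of $w_p$ increase weakly from $0$ to $|w_{p+1}|$. Thus $D(\gamma)=\gamma(\varphi(\mu),\chi(\mu)]$ exists for every cut $\gamma$, where $\mu$ is its type.

Let $e$ occur between the cuts $\gamma$ and $\gamma'$, and let $x$ be the subword that $\chi$ assigns to this occurrence. Then
$$D(\gamma)\,x=x_e\,D(\gamma').\tag{2}$$
It is therefore enough to prove that $D(\gamma)$ depends only on the type of $\gamma$. For type $o$ it is empty.

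Suppose the claim fails. Let $\gamma$ be the last cut, of some type $\mu\ne o$, with $D(\gamma)\ne D(\gamma_\mu)$, and let $e$ be the window after it. The cuts immediately after $\gamma$ and after $\gamma_e$ have the same type, and both come later than $\gamma$. So they have the same word $D$. By (2), $D(\gamma)$ and $D(\gamma_e)$ are prefixes of equal length of one word, and are equal. But $D(\gamma_e)=D(\gamma_\mu)$, because $\chi(\mu)\le\lambda(e)$. This is a contradiction. □

In the next statement, operations on $\mathsf O(\log S)$-bit integers take unit time. As in [6], so does a step in a trie, and we use $2.376$ as the exponent of matrix multiplication.

**Proposition 7.** *If $d=0$, a randomized algorithm solves the inference problem in time*
$$\mathsf O\big((k+l)S+nc^{1.376}+r^2\big).$$
*Any system that it outputs is compatible. It wrongly reports that none exists with probability $\mathsf O(1/S)$.*

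*Proof.* The algorithm checks its final system against $\varrho$ in $\mathsf O(S)$ time. It reports that none exists if this check fails, or if an earlier step contradicts a property established below. We may thus assume that a compatible system exists, with $f$, $\varphi$, $\xi$, and $\eta$ as above. We also assume that $S$ exceeds a suitable constant and that every letter occurs in $\varrho$, so $m\le S$.

*Step 1: lengths.* Build $\Gamma$ with tries in $\mathsf O((k+l)S)$ time. Choose a random prime $\pi\in[S^3,2S^3]$. This takes polylogarithmic time if failure with probability $\mathsf O(1/S)$ is allowed.

Since $d=0$, some $c$ rows of $T$, restricted to the chords, form an invertible matrix $B$. We have $|\det B|\le\prod_{p<n}|w_p|\le2^S$, so at most $S$ primes divide $\det B$. Except with probability $\mathsf O(1/S)$, $\pi$ is not among them. The equations $\psi(w_p)\cdot f=|w_{p+1}|$ then determine $f$ modulo $\pi$, and they can be solved in $\mathsf O(nc^{1.376})$ time [18].

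Each value of $f$ or $\varphi$ is a signed sum of the lengths of successors of distinct windows, so its absolute value is at most $S$. This recovers $f$. It also shows that $-S\le b(\gamma)\le2S$ for every cut.

*Step 2: fingerprints.* Choose a random nonzero $\zeta$ modulo $\pi$, and tabulate its powers with exponents between $-2S$ and $2S$. Modulo $\pi$, the Laurent polynomial $\det B^f$ is nonzero, since its value at $1$ is $\det B$. It has at most $3Sc\le3S^2$ nonzero roots. So, except with probability $\mathsf O(1/S)$, the equations
$$\psi^f(w_p)\cdot\xi=P(w_{p+1}),\qquad p<n,$$
evaluated at $\zeta$, determine $\xi$ at $\zeta$. Setting them up and solving them takes $\mathsf O(S+nc^{1.376})$ time.

*Step 3: the numbers $\lambda(e)$.* For a cut $\gamma$ of $w_p$, let $F(\gamma)$ be the sum in (1) over the windows to its left. Say that $t$ is *in range* if $0\le b(\gamma)+t\le|w_{p+1}|$, and for such $t$ put
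$$R(\gamma,t)=z^{-b(\gamma)}\big(P(w_{p+1}[1,b(\gamma)+t])-F(\gamma)\big).$$
After $\mathsf O(S)$ time spent on prefix sums, each $R(\gamma,t)$ can be evaluated at $\zeta$ in constant time. If $\gamma$ has type $\mu$ and $t\ge\varphi(\mu)$, then (1) gives
$$R(\gamma,t)=\eta(\mu)+z^{\varphi(\mu)}P\big(\gamma(\varphi(\mu),t]\big).$$
Consequently, $\lambda(e)$ is the largest $t$, in range for both cuts, with $R(\gamma_e,t)=R(\gamma_\mu,t)$. This description does not involve the unknown $\varphi$. For any larger $t$ in range, the difference is a power of $z$ times a polynomial of degree at most $q$ that is nonzero modulo $\pi$. It vanishes at $\zeta$ with probability at most $q/(\pi-1)$.

Call $e$ *primary* if it leaves a vertex $\mu\ne o$ and $\gamma_e=\gamma_\mu$, and *secondary* otherwise. Exactly one primary edge leaves each $\mu\ne o$, so there are $c$ secondary edges. For a primary edge, $\lambda(e)$ is simply the largest $t$ in range. For each secondary edge not leaving $o$, we test all $t$ in range.

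We claim that this makes at most $2S$ tests. Delete the first $i$ pairs, and let $\Gamma'$ be the window graph of the remaining words. Their vectors have rank at least $c-i$, so by Proposition 1, $\Gamma'$ has cycle rank at least $c-i$. Every vertex of $\Gamma'$ other than $o$ keeps its primary edge. The cycle rank of $\Gamma'$ is therefore its number of secondary edges. Hence at most $i$ secondary edges have their last occurrence in the first $i$ pairs.

It follows that the $i$th secondary edge, in order of last occurrence, occurs last in pair $i$ or later. By the sorting, it needs at most $1+\ell_i$ tests, where $\ell_i$ is the length of the second word of pair $i$. Summing gives at most $c+S\le2S$ tests. All $\lambda(e)$ are thus correct except with probability $2Sq/(\pi-1)=\mathsf O(1/S)$.

*Step 4: the system.* The constraints of Lemma 3 are upper bounds and difference constraints. The Bellman–Ford algorithm finds their greatest solution $\chi$ in $\mathsf O(r^2)$ time. By Lemma 3, the length vector $f+\partial\chi$ gives a compatible system. □

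For $n\le r+1$, this time is $\mathsf O((k+l)S+r^{2.376})$, the bound stated in [6, Proposition 6] for an invertible matrix.

### 4.3 A Lower Bound

We use the following problem. The input is a graph $H$ with $h$ edges on vertices $1,\dots,g$, none of them isolated, and a set $E_{ij}\subseteq\{1,\dots,M\}^2$ for each edge $ij$ with $i<j$. The question is whether there are $a_1,\dots,a_g$ with $(a_i,a_j)\in E_{ij}$ for all edges. This problem is NP-hard and includes partitioned subgraph isomorphism. By a theorem of Marx [19], it cannot be solved in time $\Phi(H)M^{o(h/\log h)}$ for any computable $\Phi$, unless ETH fails.

**Proposition 8.** *For $k=l=1$, with the alphabet part of the input, deciding whether a compatible system exists is NP-hard. Unless ETH fails, it cannot be decided in time $\Phi(d)S^{o(d/\log d)}$ for any computable $\Phi$.*

*Proof.* For letters $Y_1,\dots,Y_t$ among $X_0,\dots,X_g$, write $\langle Y_1\cdots Y_t\rangle=\sigma\sigma Y_1\sigma\sigma\cdots Y_t\sigma\sigma$, where $\sigma$ is a new letter and $\langle\varepsilon\rangle=\sigma\sigma$. Using further new letters, form the pairs
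$$\big(\langle\varepsilon\rangle,\ \mathtt{LR}\big),\qquad\big(\langle X_0\rangle,\ \mathtt L\#\mathtt R\big),\qquad\big(A_0\langle X_1\cdots X_g\rangle A_0,\ B_0\mathtt 1^{gM}\big),$$
and, for each edge $ij$, the pair
$$\Big(A_{ij}\langle X_0X_0X_iX_0X_jX_0X_0\rangle A_{ij},\ \ B_{ij}\Big(\prod_{(a,a')\in E_{ij}}\#\#\mathtt 1^a\#\mathtt 1^{a'}\Big)\#\#\Big).$$
Let $\varrho$ list the words of all these pairs in order. Then $S$ is polynomial in $M$ and $h$, and $d\le r=\mathsf O(h)$.

First and second components use disjoint letters, and the first window of each second component occurs nowhere else. The step from a second component to the next first component can therefore always be realized, by erasing all its other windows. Only the pairs themselves constrain the system.

Let $x(Y)$ be the concatenated successors of $\sigma<\sigma>Y$, $\sigma<Y>\sigma$, and $Y<\sigma>\sigma$. A first component containing $\langle Y_1\cdots Y_t\rangle$ is rewritten to $\alpha\,x(Y_1)\cdots x(Y_t)\,\beta$. The words $\alpha$ and $\beta$ are shared by the first two pairs and are private to each other pair. All these words, and the words $x(Y)$, can be chosen independently.

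The first two pairs hold exactly when $\alpha=\mathtt L$, $\beta=\mathtt R$, and $x(X_0)=\#$. For $i\ge1$, the word $x(X_i)$ must be a subword of $B_0\mathtt 1^{gM}$ and also of a word without $B_0$. So $x(X_i)=\mathtt 1^{a_i}$ for some $a_i\ge0$.

The pair for $ij$ can then be realized exactly when $\#\#\mathtt 1^{a_i}\#\mathtt 1^{a_j}\#\#$ is a subword of its second component. That component does not contain $\#\#\#$, so this happens exactly when $(a_i,a_j)\in E_{ij}$. If this holds for all edges, then $\sum_i a_i\le gM$, and the third pair can be realized too. Thus $\varrho$ has a compatible system if and only if the instance has a solution. □

## 5 Conclusions and Future Directions

With two-sided contexts, the matrix of window counts is singular in all nontrivial cases. Its defect measures the difficulty of inference: it bounds the number of inequivalent compatible systems exactly in the worst case, and it gives the exponent of the running time up to a logarithmic factor under ETH. At defect zero, the data determine how every admissible word is rewritten, and inference is polynomial with no parameter fixed. The upper bounds use only the pairs $(w_p,w_{p+1})$, so they also apply to several sequences from one system, such as observations of several plants. This is useful because defect zero requires at least $c$ such pairs.

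Some questions remain. Can the logarithmic gap between Propositions 6 and 8 be closed, and can Proposition 7 be derandomized within the same time? How large is the defect for the context-sensitive models used in practice? Finally, does a counterpart of the lattice in Proposition 5 exist for bracketed L-systems, where contexts follow the branching structure?

## References

1. P. Prusinkiewicz, A. Lindenmayer, The Algorithmic Beauty of Plants, Springer, New York, 1990.
2. P. Doucet, The syntactic inference problem for D0L-sequences, in: L Systems, Springer, 1974, pp. 146–161.
3. J. Bernard, I. McQuillan, Techniques for inferring context-free Lindenmayer systems with genetic algorithm, arXiv:1906.08860.
4. C. Duffy, S. Hillis, U. Khan, I. McQuillan, S. L. Shan, Inductive inference of Lindenmayer systems: algorithms and computational complexity, Natural Computing 24 (2025) 591–601.
5. A. Lotfi, I. McQuillan, S. Rayan, A characteristic-graph reduction for deterministic L-system inference with classical and quantum-heuristic solvers, Research in the Mathematical Sciences 13 (2026), article 87.
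6. I. McQuillan, J. Bernard, P. Prusinkiewicz, Algorithms for inferring context-sensitive L-systems, in: Unconventional Computation and Natural Computation, Springer, 2018, pp. 117–130.
7. M. Kutrib, I. McQuillan, P. Raucci, M. Wendlandt, Inductive inference of cellular automata, arXiv:2608.24240.
8. A. Jardine, J. Chandlee, R. Eyraud, J. Heinz, Very efficient learning of structured classes of subsequential functions from positive data, in: International Conference on Grammatical Inference, 2014, pp. 94–108.
9. J. Karhumäki, A. Saarela, L. Q. Zamboni, On a generalization of Abelian equivalence and complexity of infinite words, Journal of Combinatorial Theory, Series A 120 (2013) 2189–2206.
10. T. Hartnick, A. Talambutsa, Relations between counting functions on free groups and free monoids, Groups, Geometry, and Dynamics 12 (2018) 1485–1521.
11. C. Choffrut, Minimizing subsequential transducers: a survey, Theoretical Computer Science 292 (2003) 131–143.
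12. A. Saarela, Systems of word equations, polynomials and linear algebra: a new approach, European Journal of Combinatorics 47 (2015) 1–14.
13. R. H. Fox, Free differential calculus. I, Annals of Mathematics 57 (1953) 547–560.
14. R. M. Karp, M. O. Rabin, Efficient randomized pattern-matching algorithms, IBM Journal of Research and Development 31 (1987) 249–260.
15. P. G. Jeavons, M. C. Cooper, Tractable constraints on ordered domains, Artificial Intelligence 79 (1995) 327–339.
16. H. Fernau, M. L. Schmid, Y. Villanger, On the parameterised complexity of string morphism problems, Theory of Computing Systems 59 (2016) 24–51.
17. A. Schrijver, Theory of Linear and Integer Programming, Wiley, New York, 1986.
18. O. H. Ibarra, S. Moran, R. Hui, A generalization of the fast LUP matrix decomposition algorithm and applications, Journal of Algorithms 3 (1982) 45–56.
19. D. Marx, Can you beat treewidth?, Theory of Computing 6 (2010) 85–112.
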